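# Learning Product Unit Networks in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A product unit computes a monomial whose exponents are adjustable weights. It was designed to let a network find the higher-order terms it needs without trying all of them. We show that this can be done with a guarantee. For log-normal and related input distributions, networks with one hidden layer of product units can be learned from random examples, to small relative error, in time quasi-polynomial in the size of the network. The exponents may be exponentially large. The result holds for all positive output weights, and for output weights of any sign after a slight random perturbation. Sigma-pi units of any order with arbitrary integer weights are identified exactly in quasi-polynomial time. We also give evidence that for general exponents some restriction on the output weights is necessary.

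## 1 Introduction

Neurons that multiply their inputs can express interactions among many variables with very few weights. The difficulty lies in finding these interactions, since there are exponentially many products to choose from. Durbin and Rumelhart (1989) proposed the product unit as a remedy. Its exponents are trained like any other weight, so the network need only be as large as the number of terms actually present. In experiments, however, gradient descent on such networks is often trapped in local minima (Leerink et al., 1995).

The statistical side of the proposal is understood to be sound. Schmitt (2000, 2002) proved that the Vapnik-Chervonenkis (VC) dimension of product unit networks on nonnegative inputs is polynomial in their size, however large the exponents are. Thus a high degree does not force a large sample. He pointed to learning algorithms as the task that remained.

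The guarantees for algorithms that we know of deteriorate exponentially with the degree. Andoni et al. (2014) learn a sparse polynomial from uniform or Gaussian examples in time polynomial in the number of variables and terms, but exponential in the degree. Moment methods learn positive combinations of various activation functions in quasi-polynomial or polynomial time (Diakonikolas and Kane, 2020, 2024; Diakonikolas et al., 2026). They assume normalized hidden weights and give an additive error. For a product unit with exponent vector $w$ and standard log-normal inputs, the second moment exceeds the squared mean by the factor $e^{|w|^2}$. For a product of $d$ variables this is already $e^d$.

Here we remove the exponential dependence on the degree. For networks with $n$ inputs, $k$ hidden product units and real exponents of size up to $2^b$, we achieve relative error $\varepsilon$ in time quasi-polynomial in $nkb/\varepsilon$. No separation or linear independence of the exponent vectors is required. The output weights must be positive or slightly perturbed. For sigma-pi units, that is, sparse multilinear polynomials, we need neither assumption and recover every term exactly.

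The first step of both algorithms fits a maximum of affine functions to the logarithm of the output. This is related to max-affine regression, for which Ghosh et al. (2019) and, as a case of learning ReLU networks, Chen et al. (2021) gave algorithms exponential in $k$. We proceed from coarse to fine scales, as Chen et al. (2020) do for mixtures of regressions, and we use list-decodable mean estimation as a subroutine. The geometric ingredient is a relative form of the bound of Nazarov (2003) on the Gaussian surface area of polytopes (see also De et al., 2023).

Section 2 defines the networks and the learning model and lists the results we cite. The algorithms are given in Section 3. Section 4 contains a conditional lower bound, and Section 5 some closing remarks.

## 2 Neural Networks with Product Units

A network with one hidden layer of $k$ product units and a linear output unit computes

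$$f=\sum_{i=1}^k a_i\,x_1^{w_{i1}}\cdots x_n^{w_{in}}$$

on positive inputs. A bias is a term with $w_i=0$. We regard $f$ as a function of $z=(\ln x_1,\ldots,\ln x_n)$ and put

$$\ell_i(z)=w_i\cdot z+\ln|a_i|,\qquad g(z)=\max_i \ell_i(z).$$

Thus $e^{g}$ is the magnitude of the largest term. We assume that the Euclidean norms $|w_i|$ and the numbers $|\ln|a_i||$ are at most $B=2^b$, where $b\ge1$. If the $w_i$ are distinct elements of $\{0,1\}^n$, the network is a *sigma-pi unit*.

The vector $z$ is drawn from a known distribution $\gamma$ with mean zero and density $e^{-Q}$, where

$$I\preceq\nabla^2Q\preceq\beta I$$

for a constant $\beta$. The main example is the standard Gaussian, which corresponds to independent log-normal inputs. In general the inputs may be dependent. The learner knows $n,k,b$ and receives independent examples $(z,Y)$ from a fixed distribution. The labels have *relative error* $\varepsilon$ if $|Y-f(z)|\le\varepsilon|f(z)|$ always holds.

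Arithmetic operations, comparisons and evaluations of $\exp$, $\ln$, $Q$ and $\nabla Q$ are counted at unit cost. *Quasi-polynomial in* $X$ means at most $\exp((\ln 3X)^{O(1)})$. All constants may depend on $\beta$.

Terms of opposite sign may cancel. To measure this, let $\psi(t)=t/\ln^2(e^2+t)$, which is increasing for $t\ge0$. The *condition number* of the network is the least $\kappa\ge1$ such that

$$\mathbb E\,\psi\big(e^{\ell_i}/|f|\big)\le\kappa\sqrt{\mathbb E\,e^{\ell_i-g}}\qquad(i=1,\ldots,k).\tag{1}$$

For a convex set $K$ of positive probability, let $\gamma_K$ be $\gamma$ conditioned on $K$, and let $\mu_K$ be the mean of $\nabla Q$ under $\gamma_K$. Under $\gamma$ itself, $\nabla Q$ has mean zero. We use the following facts.

**(P1)** If $\phi$ is $\lambda$-Lipschitz, then $\mathbb E\,e^{\phi-\mathbb E\phi}\le e^{\lambda^2/2}$ under every $\gamma_K$, including $\gamma$ (see Ledoux, 2001). In particular, $\gamma_K$ has covariance at most $I$, and $\nabla Q$ is $\beta$-subgaussian under $\gamma_K$.

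**(P2)** The function $t\mapsto\ln\gamma\{z:u_j\cdot z\le t_j,\ j\le m\}$ is concave on $\mathbb R^m$, and marginals of $\gamma_K$ are log-concave (Prékopa, 1973).

**(P3)** The conditional density of $\gamma$ on a $d$-dimensional affine subspace is at most $(\beta/2\pi)^{d/2}$. This follows by expanding $Q$ at its minimum on the subspace. Hence the same bound holds for the density of a $d$-dimensional orthogonal projection.

**(P4)** A real log-concave variable $X$ with mean 0 and variance 1 has density at most 1 and satisfies $\Pr(X\ge0)\ge1/e$ and $\Pr(|X|>t)\le e^{1-t}$ (Lovász and Vempala, 2007).

**(P5)** Let $r$ be even. Suppose that among $N\ge\mathrm{poly}((nr)^r,1/\alpha)$ points in $\mathbb R^n$, at least $\alpha N$ are independent samples from an $O(1)$-subgaussian distribution and the others are arbitrary. In time $(Nn)^{\mathrm{poly}(r)}$ one can compute a list that, with probability at least $1/2$, contains a point within $\mathrm{poly}(r)\,\alpha^{-O(1/r)}$ of the mean of that distribution (Diakonikolas et al., 2024, Theorem 5.3, building on Kothari et al., 2018).

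We use (P5) with $\alpha=1/(5k)$ and $r$ about $L$, where $L\ge\ln(nk)$ is large. There is then a constant $c\ge2$ such that $\lceil e^{L^c}\rceil$ points and time $\exp(L^{O(1)})$ give error at most $L^c$. We also use the standard uniform convergence bounds in terms of the VC dimension (see Anthony and Bartlett, 1999).

## 3 Upper Bounds

We begin with arbitrary real exponents.

**Theorem 1.** *Let $f$ be computed by a network with one hidden layer of $k$ product units and condition number at most $\kappa$, and let $0<\varepsilon<1$. Given $\kappa$, $\varepsilon$ and examples with relative error $\varepsilon/10$, one can compute in time quasi-polynomial in $nkb\kappa/\varepsilon$ a function $\hat f$ that, with probability at least $0.9$, satisfies*

$$\Pr_{z\sim\gamma}\big(|\hat f(z)-f(z)|\le\varepsilon|f(z)|\big)\ge1-\varepsilon .$$

In particular, $\hat f$ has the sign of $f$ on all but an $\varepsilon$-fraction of the inputs. Whatever the exponents are, the condition number is small for most output weights.

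**Corollary 2.** *Networks with positive output weights can be learned as in Theorem 1 in time quasi-polynomial in $nkb/\varepsilon$. Further, let $0<\rho,\delta<1$, and multiply the output weights of an arbitrary network by independent factors uniform in $[1,1+\rho]$. With probability at least $1-\delta$, the resulting network can be learned in time quasi-polynomial in $nkb/(\varepsilon\rho\delta)$.*

*Proof.* For positive weights we have $f\ge e^g$, so $\kappa=1$.

In the second case let $\ell_i^0$ and $g^0$ refer to the unperturbed network. Fix $z$ and all factors except that of the largest unperturbed term. Then $f(z)$ is uniform on an interval of length $\rho e^{g^0}$. Hence $\Pr(e^{\ell_i}/|f|>t)\le\lambda/t$, where $\lambda=4e^{\ell_i^0-g^0}/\rho$. Since $\psi'(t)\le\ln^{-2}(e^2+t)$, the expectation of $\psi(e^{\ell_i}/|f|)$ over the factors is at most

$$\int_0^\infty\frac{\min(1,\lambda/t)}{\ln^2(e^2+t)}\,dt=O(\sqrt\lambda+\lambda)=O(1/\rho)\,e^{(\ell_i^0-g^0)/2}.$$

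Average over $z$ and apply the inequalities of Jensen and Markov. As $e^{\ell_i^0-g^0}\le2e^{\ell_i-g}$, we obtain $\kappa=O(k/(\rho\delta))$ with probability at least $1-\delta$. □

For sigma-pi units no condition number appears, and the unit itself is recovered. Its order may be as large as $n$.

**Theorem 3.** *Every sigma-pi unit with at most $k$ terms and integer weights of absolute value at most $2^b$ can be identified exactly, with probability at least $0.9$, from exactly labeled examples in time quasi-polynomial in $nkb$.*

Both proofs rest on a procedure that locates the exponent vectors. It maintains a maximum $F$ of affine functions that approximates $g$ from below. The set where $\ell_i$ exceeds $F$ by a given amount is a polytope $K$, and (P5) lets us estimate $\mu_K$. We show first that $w_i$ can be reconstructed from $\mu_K$ and a few slopes of $F$.

### 3.1 Polytopes of Small Probability

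Let $u_1,\ldots,u_m$ be nonzero vectors and $K(t)=\{z:u_j\cdot z\le t_j,\ j\le m\}$. Fix $K=K(t)$ and $\Lambda\ge2$ with $m\le e^\Lambda$ and $\gamma(K)\ge e^{-\Lambda}$. The concave function in (P2) is finite near $t$, so it has a supergradient $h$ there. This means that

$$\gamma(K(t'))\le\gamma(K)\,e^{h\cdot(t'-t)}\qquad\text{for all }t'.\tag{2}$$

**Lemma 4.** *The vector $h$ is nonnegative and nonzero, and*

$$\sum_jh_ju_j=-\mu_K,\qquad h_j|u_j|\le\sqrt\beta\,e^\Lambda,\qquad|\mu_K|\le\beta\sqrt{2\Lambda}.$$

*Proof.* The probability $\gamma(K(t'))$ is nondecreasing in each $t'_j$ and tends to $1>\gamma(K)$ when all $t'_j$ grow. This gives the first claim.

By (2), $\ln\gamma(K+v)\le\ln\gamma(K)+v\cdot\sum_jh_ju_j$ for all $v$. The left side has gradient $-\mu_K$ at $v=0$, which proves the identity.

Decreasing $t_j$ by $\tau$ removes probability at most $\sqrt\beta\,\tau/|u_j|$ by (P3), and at least $\gamma(K)(1-e^{-\tau h_j})$ by (2). Letting $\tau\to0$ gives the bound on $h_j$.

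Finally, Jensen's inequality and (P1) yield $e^{v\cdot\mu_K}\le e^{\Lambda+\beta^2|v|^2/2}$ for all $v$. Take $v=\mu_K/\beta^2$. □

The sum $\sum_jh_j|u_j|$ is the ratio of the surface area of $K$ to its probability. It can be exponential in $\Lambda$, as a thin slab shows. It becomes polynomial when lengths are measured by the covariance of $\gamma_K$. Like Nazarov's argument, the proof pushes points outward along the normals and uses the fact that their images do not overlap.

**Lemma 5.** *If $\Sigma$ is the covariance matrix of $\gamma_K$, then $\sum_jh_j|\Sigma^{1/2}u_j|=O(\Lambda^5)$.*

*Proof.* We show that moving all facets slightly inward does not remove too much probability, and then apply (2).

Write $z=\bar z+\Sigma^{1/2}\xi$, where $\bar z$ is the mean of $\gamma_K$, and work in the coordinates $\xi$. Then

$$K=\{M\le0\},\qquad M(\xi)=\max_j(e_j\cdot\xi-r_j),\qquad e_j=\Sigma^{1/2}u_j/|\Sigma^{1/2}u_j|.$$

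Under $\gamma_K$ the vector $\xi$ has mean zero and identity covariance, so $r_j\ge1/3$ by (P4). The measure $\gamma$ has density $e^{-\tilde Q}$, where $\nabla^2\tilde Q\preceq\beta I$ because $\Sigma\preceq I$.

Let $p(\xi)$ be the minimizer of $M(p)+|\xi-p|^2/2$, and let $q(\xi)=\xi-p(\xi)$. Then $q(\xi)$ is a subgradient of $M$ at $p(\xi)$. Hence it is a convex combination of the $e_j$ with $j\in S(\xi)$, the set of indices attaining the maximum at $p(\xi)$. Let $d(\xi)$ be the dimension of

$$D=\mathrm{span}\{e_j-e_{j'}:j,j'\in S(\xi)\}.$$

By Carathéodory's theorem, $d(\xi)+1$ vectors suffice in the convex combination.

If $S(\xi)=S(\xi')$, then $q(\xi)-q(\xi')\in D$ and $p(\xi)-p(\xi')\perp D$. So on each of the finitely many sets where $S$ is constant, $q$ is affine and its linear part is the orthogonal projection onto $D$. Monotonicity of subgradients gives $(q(\xi)-q(\xi'))\cdot(p(\xi)-p(\xi'))\ge0$ for all $\xi,\xi'$, so both $p$ and $q$ are monotone maps. Consequently

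$$\xi\mapsto\xi+q(\xi)\qquad\text{and}\qquad\xi\mapsto\xi-q(\xi)/2=(\xi+p(\xi))/2$$

are injective, with Jacobians $2^{d(\xi)}$ and $2^{-d(\xi)}$.

By (P1) there is $R_0=O(\sqrt\Lambda)$ such that the set

$$E_0=\{\xi:|e_j\cdot\nabla\tilde Q(\xi)|\le R_0\text{ for all }j\}$$

has probability at least $1-e^{-\Lambda}/8$. On $E_0$ each of the two maps lowers the density by a factor of at most $e^{R_0+\beta}$. Applying the first map gives

$$2^{d_0}e^{-R_0-\beta}\,\gamma(E_0\cap\{d\ge d_0\})\le1 .$$

Thus $\gamma(E_0\cap\{d\ge d_0\})\le e^{-\Lambda}/8$ for some integer $d_0=O(\Lambda)$.

At most $m^{d_0}$ nonzero subspaces are spanned by $d_0$ or fewer of the $e_j$. The unit sphere of each has a $1/2$-net of at most $5^{d_0}$ points. By (P4) there is $R=O(\Lambda^2)$, $R\ge1$, such that with $\gamma_K$-probability at least $3/4$ we have $|v\cdot\xi|\le R|v|$ for every $v$ in any of these subspaces. Let $E$ be the set of points in $K\cap E_0$ that have this property and satisfy $d(\xi)<d_0$. Then $\gamma(E)\ge\gamma(K)/2$.

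Let $\xi\in E$. Let $\bar r\ge1/3$ be the convex combination of the $r_j$ that corresponds to $q=q(\xi)$. Then

$$M(p(\xi))=(q\cdot\xi-\bar r)-|q|^2,\qquad q\cdot\xi-\bar r\le M(\xi)\le0 .$$

If $|q|\ge1/(6R)$, this gives $M(p(\xi))\le-1/(36R^2)$. Otherwise $q\cdot\xi\le1/6$, and so $M(p(\xi))\le-1/6$. By convexity, the second map therefore sends $E$ into $\{M\le-\tau\}$, where $\tau=1/(72R^2)$. Hence

$$\gamma\{M\le-\tau\}\ge2^{-d_0-1}e^{-R_0-\beta}\,\gamma(K)=e^{-O(\Lambda)}\gamma(K).$$

This set is $K(t')$ with $t'_j=t_j-\tau|\Sigma^{1/2}u_j|$. So (2) yields $\tau\sum_jh_j|\Sigma^{1/2}u_j|=O(\Lambda)$. □

Next we replace $h$ by a sparse vector. The few directions in which $K$ is thin are matched exactly. The others are handled by Maurey's sampling argument (see Pisier, 1981).

**Lemma 6.** *There is a vector $h'\ge0$ with $O(\Lambda^{11})$ nonzero entries such that*

$$\sum_jh'_j=\sum_jh_j,\qquad\sum_jh'_j|u_j|=\sum_jh_j|u_j|,\qquad\Big|\sum_jh'_ju_j+\mu_K\Big|\le1 .$$

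*Proof.* Let $V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at most $\sigma=1/(2e^3\beta)$, and let $d=\dim V$. If $d\ge1$, then by Markov's inequality half of $\gamma_K$ projects into a ball of radius $\sqrt{2\sigma d}$ in $V$. This ball has volume at most $(4\pi e\sigma)^{d/2}$. By (P3) we get $\gamma(K)/2\le e^{-d}$, so $d\le\Lambda+1$.

Write $u_j=u_j'+u_j''$ with $u_j'\in V$ and $u_j''\perp V$. By Lemma 5, $H=\sum_jh_j|u_j''|=O(\Lambda^5)$. Consider the vectors $h'\ge0$ for which

$$\sum_jh'_j,\qquad\sum_jh'_j|u_j|,\qquad\sum_jh'_j|u_j''|,\qquad\sum_jh'_ju_j'$$

have the same values as for $h$. They form a bounded polytope whose vertices have at most $d+3$ nonzero entries.

Choose a random vertex $h'$ with expectation $h$. By Lemma 4, the vector $\sum_jh'_ju_j+\mu_K=\sum_j(h'_j-h_j)u_j''$ has mean zero and norm at most $2H$. For the average of $\lfloor4H^2\rfloor+1$ independent vertices, its expected squared norm is at most 1. Some such average has all the stated properties. □

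### 3.2 Locating the Exponents

Let $F$ be a maximum of $m$ affine functions with slopes $v_1,\ldots,v_m$ of norm at most $B$. Put

$$K_i(\theta)=\{z:\ell_i(z)-F(z)\ge\theta\}.$$

**Lemma 7.** *Let $\Lambda\ge\max(2,\ln m,\ln b)$. From $F$ and a vector $\hat\mu$ one can compute, in time $\mathrm{poly}(n)\exp(O(\Lambda^{12}))$, a set $\mathcal C(F,\hat\mu)$ of vectors of norm at most $B$. It contains all $v_j$ and has the following properties for every $i$.*

*(a) Suppose that $w_i$ is none of the $v_j$ and that $K=K_i(\theta)$ has probability at least $e^{-\Lambda}$. Then there are $s>0$ and $w\in\mathcal C(F,\hat\mu)$ with*

$$|w-w_i|\le\frac{|\hat\mu-\mu_K|+3}{s}+1,\qquad\gamma(K_i(\theta'))\le\gamma(K)\,e^{s(\theta-\theta')}\ \text{ for all }\theta'.$$

*(b) Suppose that $\gamma(K_i(\theta_1))\ge3\alpha$ and $\gamma(K_i(\theta_2))\le\alpha$, where $\alpha\ge e^{-\Lambda}$. Then $\mathcal C(F,0)$ contains a vector within $O(\sqrt\Lambda)(\theta_2-\theta_1)+1$ of $w_i$.*

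*Proof.* Let $\tau=e^{-C\Lambda}$ for a large constant $C$. Let $\Gamma$ consist of 0 and the integer powers of $1+\tau$ in $[\tau/B,B]$. Then $|\Gamma|=e^{O(\Lambda)}$, and rounding a number $q\in[0,B]$ down to $\Gamma$ changes it by at most $\tau q+2\tau/B$. Form all vectors

$$\lambda\hat\mu+\frac{\sum_jq'_jv_j}{\sum_jq'_j},\qquad\lambda,q'_j\in\Gamma,$$

in which at least one and at most $O(\Lambda^{11})$ of the $q'_j$ are nonzero. The set $\mathcal C(F,\hat\mu)$ consists of their nearest points in the ball of radius $B$. This projection does not increase distances to $w_i$.

(a) The polytope $K$ has normals $u_j=v_j-w_i$. Let $s=\sum_jh_j$. The second inequality is then a case of (2). If $1/s>B$, the first holds for every $w$ in the ball.

Otherwise put $q_j=h'_j/s$. By Lemmas 4 and 6,

$$\sum_jq_j=1,\qquad\Big|\frac{\mu_K}{s}+\sum_jq_jv_j-w_i\Big|\le\frac1s,\qquad\sum_jq_j|u_j|\le\frac{\sqrt\beta\,e^{2\Lambda}}{s}.$$

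Rounding the $q_j$ down and normalizing their sum changes each by at most $O(m\tau)q_j+O(\tau/B)$. The changes add up to zero and $|u_j|\le2B$. Therefore $\sum_jq_jv_j$ moves by at most

$$O(m\tau)\sum_jq_j|u_j|+O(m\tau)\le\frac1s+\frac12 .$$

Let $\lambda$ be $1/s$ rounded down. Since $|\mu_K|=O(\sqrt\Lambda)$, we have $|\lambda\hat\mu-\mu_K/s|\le(|\hat\mu-\mu_K|+1)/s+1/2$. Adding the three errors proves (a).

(b) We may assume that $w_i$ is none of the $v_j$. Then $\gamma(K_i(\theta))$ is continuous in $\theta$ and equals $\alpha$ for some $\theta\in(\theta_1,\theta_2]$. Apply (a) at this $\theta$. Taking $\theta'=\theta_1$ shows that $1/s\le\theta_2-\theta_1$. The claim follows from $|\mu_K|=O(\sqrt\Lambda)$. □

We can now locate every term that comes near the maximum on a set of non-negligible probability. Put $c_1=2c+3$, with $c$ as in Section 2. From here on, $L$ always exceeds a sufficiently large constant.

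**Proposition 8.** *Let $L\ge\ln(nkb)$ and $\eta\ge1$ be given. Suppose that we receive independent examples $(z,y)$ with $z\sim\gamma$ and*

$$\Pr(|y-g(z)|>\eta)\le e^{-L^{c_1}}.\tag{3}$$

*In time $\exp(L^{O(1)})$ one can compute a set $\mathcal W$ that, with probability at least $1-e^{-3L}$, has the following property. For each $i$ with $\Pr(\ell_i\ge g-\eta)\ge e^{-L^3}$, it contains a vector within $L^{O(1)}\eta$ of $w_i$.*

*Proof.* Put $A=L^{2c+2}$, $p=e^{-A}$ and $\Lambda=2A$. The bound in (3) is then $p^L$.

Draw a fixed sample of size $\lceil e^{5A}\rceil$. With probability at least $1-p$, every intersection of at most $e^{2L}+1$ open or closed halfspaces in $(z,y)$-space has a frequency in this sample that is within $p^2$ of its probability. We assume that this holds.

*The algorithm.* Start with the constant function $F=-(AB+\eta)$. There is one stage for each threshold

$$\Theta=A^2(B+\eta)(1+A^{-2})^{-j},\qquad j=0,1,\ldots,$$

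as long as $\Theta\ge A^2\eta$. This makes $O(A^2b)$ stages. Within a stage, repeat the following round while the event $R=\{y-F(z)>\Theta\}$ has frequency greater than $p$.

1. Draw fresh examples until $\lceil e^{L^c}\rceil$ of them lie in $R$, and apply (P5) to their values $\nabla Q(z)$. Do this $\lceil A\rceil$ times. Collect all output vectors together with the vector 0.
2. For each collected $\hat\mu$ and each $w\in\mathcal C(F,\hat\mu)$, form the largest affine function $\ell$ of slope $w$ for which $\{\ell>\max(y,F)\}$ has frequency at most $4\sqrt p$.
3. Among these functions choose one that minimizes the frequency of $R\cap\{y-\ell>\Theta\}$. Replace $F$ by $\max(F,\ell)$.

At the end, output $\mathcal W=\mathcal C(F,0)$.

Let $\delta=\Theta/A^2\ge\eta$. Throughout a stage we have

$$\Pr(y-F>\Theta+\delta)\le2p.\tag{4}$$

For the first stage this holds because $|y|\le AB+\eta$ with probability at least $1-p$, by (P1) and (3). For later stages it holds because $\Theta+\delta$ is the previous threshold and $F$ never decreases.

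We claim that each round multiplies the frequency of $R$ by at most $1-1/(2k)$, except with probability $e^{-\Omega(A)}$.

*A good slope.* Let $P=\Pr(R)\ge p/2$. Choose $i$ with $\Pr(R\cap\{\ell_i=g\})\ge P/k$, and put $\alpha=0.3P/k\ge e^{-\Lambda}$. By (3), $\gamma(K_i(\Theta-\delta))\ge3\alpha$. Let $K=K_i(\Theta+3\delta)$.

If $w_i$ is a slope of $F$, or if $\gamma(K)\le\alpha$, then by Lemma 7 step 2 considers a slope $w$ with

$$|w-w_i|=O(\sqrt A\,\delta).\tag{5}$$

Suppose that neither is the case. An example with $z\in K$ and $|y-g|\le\eta$ satisfies $y-F>\Theta+\delta$. This has three consequences:

- By (3) and (4), $\gamma(K)\le3p$.
- An example conditioned on $R$ has $z\in K$ with probability at least $1/(4k)$.
- Conditioned on $R$ and $z\in K$, the distribution of $z$ is within total variation distance $p^{L-2}$ of $\gamma_K$.

This distance is negligible for $\lceil e^{L^c}\rceil$ points. By (P1), (P5) and the Chernoff bound, each repetition in step 1 finds a vector within $L^c$ of $\mu_K$ with probability at least $1/3$. So, except with probability $(2/3)^A$, step 2 considers a slope $w$ with

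$$|w-w_i|\le(L^c+3)/s+1,\tag{6}$$

where $s$ is as in Lemma 7(a).

*A good function.* In either case put $\Delta=2\sqrt A\,|w-w_i|$ and

$$\ell(z)=w\cdot z+\ln|a_i|+\Delta-\Theta/2.$$

By (P1) and (3), outside an event of probability $3p^2$ we have

$$|y-g|\le\delta,\qquad\ell_i-\Theta/2\le\ell\le\ell_i+2\Delta-\Theta/2.\tag{7}$$

Where (7) holds and $\ell_i=g$, we get $y-\ell\le\Theta$. Hence

$$\Pr(R\cap\{y-\ell>\Theta\})\le(1-1/k)P+3p^2.\tag{8}$$

We check that $\ell$ obeys the restriction in step 2. If $\Delta\le\Theta/5$, then (7) implies $\ell\le y$, which suffices.

Let $\Delta>\Theta/5$. This excludes (5), so (6) holds. Since $2\sqrt A\le\Theta/10<\Delta/2$, it gives

$$s\Delta\le4\sqrt A\,(L^c+3)\le A/10.$$

Where (7) holds and $\ell>F$, the point $z$ lies in $K_i(\Theta/2-2\Delta)$. By Lemma 7(a), this set has probability at most

$$3p\,e^{s(\Theta/2+3\delta+2\Delta)}\le3p\,e^{5s\Delta}\le3\sqrt p.$$

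So the restriction is met in this case as well. The function of slope $w$ formed in step 2 is therefore at least $\ell$, and the claim follows from (8).

*The final function.* By the claim, a stage has at most $2kA+1$ rounds. Thus $F$ never has more than $O(kbA^3)\le e^{2L}$ pieces. This justifies the use of the fixed sample and of Lemma 7. It also gives the stated running time and failure probability.

Each round increases $\Pr(F>y)$ by at most $5\sqrt p$, and the last threshold is below $2A^2\eta$. Hence at the end

$$\Pr(|F-g|>3A^2\eta)\le6e^{2L}\sqrt p\le\tfrac14e^{-L^3}.$$

If $\Pr(\ell_i\ge g-\eta)\ge e^{-L^3}$, it follows that

$$\gamma(K_i(-4A^2\eta))\ge\tfrac34e^{-L^3},\qquad\gamma(K_i(4A^2\eta))\le\tfrac14e^{-L^3}.$$

By Lemma 7(b), $\mathcal W$ contains a vector within $O(A^{5/2}\eta)$ of $w_i$. □

### 3.3 Networks with Real Exponents

Once an exponent vector is known approximately, the remaining factor of its term is close to a polynomial of low degree in $z$. All these polynomials can be fitted at once by minimizing an absolute loss, in the manner of Kalai et al. (2008).

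*Proof of Theorem 1.* Let $L$ be the larger of $\ln(nkb\kappa/\varepsilon)$ and a large constant. Put $y=\ln|Y|$, $\eta=2L^{c_1}$ and $r_i=e^{\ell_i}/|f|$.

We always have $y\le g+\ln k+1$. If $y<g-\eta$, then some $r_i$ exceeds $e^{\eta-1}$. By (1), this has probability at most $k\kappa/\psi(e^{\eta-1})$. So (3) holds, and we compute $\mathcal W$ by Proposition 8.

Call $i$ *relevant* if $\mathbb E\,e^{\ell_i-g}\ge e^{-10L}$. For such $i$,

$$\Pr(\ell_i\ge g-\eta)\ge e^{-10L}-e^{-\eta}\ge e^{-L^3}.$$

Hence there is a constant $c_2$ such that $\ln|\mathcal W|\le L^{c_2}$ and each relevant $i$ has some $w_i'\in\mathcal W$ with $|w_i-w_i'|\le L^{c_2}$.

Let $D=\lceil L^{2c_2+2}\rceil$. Let $\mathcal V$ be the space of functions $\sum_{w\in\mathcal W}e^{w\cdot z}P_w(z)$, where the $P_w$ are polynomials of degree at most $D$. With $T_D$ the Taylor polynomial of degree $D$ of the exponential function, $\mathcal V$ contains

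$$f^*=\sum_{i\text{ relevant}}a_i\,e^{w_i'\cdot z}\,T_D\big((w_i-w_i')\cdot z\big).$$

Draw $N=\lceil e^{3L}|\mathcal W|(n+1)^D\rceil$ fresh examples, so that $\ln N\le2DL$. By (P1), with probability at least $0.99$ all of them satisfy

$$|(w_i-w_i')\cdot z|\le L^{c_2}\sqrt{5DL}\le D/20$$

for all relevant $i$. For $|t|\le D/20$ we have $|e^{-t}T_D(t)-1|\le e^{2|t|}|t|^D/D!\le e^{-D}$. Therefore, on the sample,

$$|f^*/f-1|\le e^{-D}\sum_{i\text{ relevant}}r_i+\sum_{i\text{ not relevant}}r_i .$$

By (1), with probability at least $1-Nk\kappa/\psi(N^2)\ge0.99$, all $r_i$ are at most $N^2$ on the sample. Then $r_i\le L^{O(1)}\psi(r_i)$ there. Moreover, (1) gives $\mathbb E\,\psi(r_i)\le\kappa$ for all $i$, and $\mathbb E\,\psi(r_i)\le\kappa e^{-5L}$ if $i$ is not relevant. By Markov's inequality, except with a further probability of $0.01$, the sample mean of $|f^*/f-1|$ is at most

$$L^{O(1)}k\kappa e^{-5L}\le\varepsilon^2/40.$$

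Define the loss of $\varphi\in\mathcal V$ as the sample mean of $\max(0,|\varphi(z)/Y-1|-\varepsilon/4)$. Since $|f^*/Y-1|\le2|f^*/f-1|+\varepsilon/9$, the loss of $f^*$ is at most $\varepsilon^2/20$. By linear programming we find $\hat f\in\mathcal V$ with loss at most $\varepsilon^2/10$.

This program does not require high precision. Divide each $e^{w\cdot z}$ by the maximum of $e^{w\cdot z}/|Y|$ over the sample. With high probability, the entries of the program and the coefficients of $f^*$ are then at most $\exp(L^{O(1)})$. We may impose this bound on the variables and round the entries to $L^{O(1)}$ bits.

At most a fraction $0.4\varepsilon$ of the sample has $|\hat f/Y-1|>\varepsilon/2$. The events of this form are unions of two halfspaces in a feature space of dimension at most $|\mathcal W|(n+1)^D$. By uniform convergence, with probability at least $0.99$ the event has probability at most $\varepsilon$. Outside it,

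$$|\hat f-f|\le\varepsilon|Y|/2+\varepsilon|f|/10\le\varepsilon|f|.\qquad□$$

### 3.4 Sigma-Pi Units

For Theorem 3 we have to control cancellation for all choices of weights, and to separate true terms from false ones. Both are achieved by shifting a few coordinates so that a single term dominates. The coordinates are chosen by a variant of the halving argument for witness sets (see Kushilevitz et al., 1996).

Let $s=\lceil\log_2(k+1)\rceil$. For $R>0$, let $\mathcal S_R$ be the set of vectors with at most $s$ nonzero entries, each equal to $\pm(s+1)R$. It has at most $(2n+1)^s$ elements.

**Lemma 9.** *Let $f$ be a nonzero multilinear polynomial with real coefficients and at most $k+1$ terms.*

*(a) For all $z$ and $R>0$ there are a term $i$ and a vector $v\in\mathcal S_R$ such that*

$$\ell_i(z)\ge g(z)-sR,\qquad\ell_j(z+v)\le\ell_i(z+v)-R\quad\text{for all }j\ne i.$$

*(b) Let $L\ge\ln(nk)$ and $\eta_0=L^{c_1+2}$. Under $\gamma$ and under each of its translates,*

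$$\Pr\big(\big|\ln|f|-g\big|>\eta_0\big)\le e^{-L^{c_1}}.$$

*Proof.* (a) Start with the set $J$ of all terms, and let $i$ be a term of $J$ that is largest at $z$. Suppose that another $j\in J$ has $\ell_j(z)>\ell_i(z)-R$. Choose a variable that occurs in exactly one of the two terms, split $J$ according to this variable, and keep the smaller part. The maximum over $J$ drops by less than $R$. Repeat with the new $J$ and its largest term.

After at most $s$ steps, the largest term $i$ of $J$ exceeds all others in $J$ by at least $R$, and $\ell_i(z)\ge g(z)-sR$. Give $v$ the entry $(s+1)R$ at the chosen variables that occur in term $i$, and $-(s+1)R$ at the other chosen variables. The shift by $v$ preserves the differences within $J$. For $j\notin J$ we have $(w_i-w_j)\cdot v\ge(s+1)R$, which proves (a).

(b) Clearly $\ln|f|\le g+\ln(k+1)$. For the other direction, apply (a) with $R=s+1$. For each $z$ there is then $v\in\mathcal S_R$ with

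$$|f(z+v)|\ge\tfrac12e^{\ell_i(z+v)}\ge e^{g(z)-O(s^3)}.$$

As a function of one coordinate $z_l$, we have $f=P_0+P_1e^{z_l}$. For $0<t<1/2$, the inequality $|f|<t(|P_0|+|P_1|e^{z_l})$ confines $z_l$ to an interval of length $O(t)$. By (P3), it has probability $O(t)$ under any translate of $\gamma$. When it fails, shifting $z_l$ by $\pm(s+1)R$ multiplies $|f|$ by at most $e^{(s+1)R}/t$.

Pass from $z$ to $z+v$ one coordinate at a time, and take a union bound over all $v\in\mathcal S_R$ and all steps. Except with probability $O(s(2n+1)^st)$, we obtain

$$|f(z)|\ge t^se^{g(z)-O(s^3)}.$$

Since $s\le2L$ and $(2n+1)^s\le e^{3L^2}$, the choice $t=e^{-2L^{c_1}}$ proves (b). □

*Proof of Theorem 3.* Increase $b$ if necessary so that $2^b\ge\sqrt n$. Let $L$ be the larger of $\ln(nkb)$ and a large constant. Suppose that $f\ne0$. We show how to find one of its terms together with an approximation of its weight.

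Put $R=2\eta_0$ and $\alpha=1/(k(2n+1)^s)\ge e^{-4L^2}$. There is a fixed pair $(i,v)$ for which the conclusion of Lemma 9(a) holds with probability at least $\alpha$. By Lemma 9(b), Proposition 8 applies with $y=\ln|f|$ and $\eta=sR$. It yields a set containing a vector within $L^{O(1)}$ of $w_i$.

Rounding this vector to $\{0,1\}^n$ leaves only $L^{O(1)}$ wrong coordinates. By trying all corrections of this size for all vectors in the set, we get a set $\mathcal W'\subseteq\{0,1\}^n$ of size $\exp(L^{O(1)})$ that contains $w_i$.

Consider all triples $(w,a,v)$ with $w\in\mathcal W'$, $v\in\mathcal S_R$ and $a=\pm(1+e^{-R})^j$, where $j$ is an integer and $1\le|a|\le2^b$. There are $\exp(L^{O(1)})$ of them. Define

$$E_{w,a}=\{z:|f(z)-ae^{w\cdot z}|\le3ke^{-R}|a|e^{w\cdot z}\},\qquad P(w,a,v)=\Pr(z+v\in E_{w,a}).$$

Take the pair $(i,v)$ above, $w=w_i$, and the value $a$ obtained by rounding $a_i$ toward zero. This triple has $P(w,a,v)\ge\alpha$.

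The number $P(w,a,v)$ is the expectation under $\gamma$ of the indicator of $E_{w,a}$ multiplied by $e^{Q(z)-Q(z-v)}$. By convexity this factor is at most $e^{v\cdot\nabla Q(z)}$. By (P1) its second moment is at most $e^{2\beta^2|v|^2}=\exp(L^{O(1)})$. So by Chebyshev's inequality, $\exp(L^{O(1)})$ examples determine all these numbers to within $\alpha/4$, except with probability $e^{-3L}$. We select a triple with the largest estimate. It satisfies $P(w,a,v)\ge\alpha/2$.

Let $a^*$ be the weight of the monomial $x^w$ in $f$, possibly zero. If $a^*\ne a$, then $f-ax^w$ is a nonzero multilinear polynomial with at most $k+1$ terms, one of which is $(a^*-a)x^w$. Apply Lemma 9(b) to it, under $\gamma$ translated by $v$. Since $\alpha/2>e^{-L^{c_1}}$, there is a point of $E_{w,a}$ at which

$$|a^*-a|\,x^w\le e^{\eta_0}|f-ax^w|\le3ke^{-\eta_0}|a|\,x^w.$$

In every case, therefore, $|a^*-a|\le|a|/10$. In particular, $x^w$ is a term of $f$. As $a^*$ is an integer, the integer $a'$ nearest to $a$ satisfies

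$$|a^*-a'|\le2|a^*-a|\le|a^*|/2.$$

Record the term $a'x^w$, subtract it from all further labels, and repeat. The remainder has no new terms, and one of its weights has been at least halved. After at most $k(b+1)$ repetitions the remainder is zero. One example detects this, since a nonzero polynomial is nonzero almost surely. The recorded terms add up to $f$, and the total failure probability is at most $2k(b+1)e^{-3L}<0.1$. □

## 4 Lower Bounds

The condition number in Theorem 1 is unlikely to be removable. Consider pairs $(z,t)$ in which $z$ is standard Gaussian. The *continuous learning with errors* problem asks to distinguish between two cases:

- The value $t$ is uniform modulo 1 and independent of $z$.
- We have $t=2\sqrt n\,u\cdot z+\nu$ modulo 1, where $u$ is a hidden unit vector and $\nu$ is independent centered Gaussian noise with standard deviation $1/n$.

Bruna et al. (2021) gave a quantum reduction from worst-case lattice problems to this problem. Song et al. (2021) used it to show that periodic neurons are hard to learn. Their argument carries over to product units, because heavy cancellation can imitate a cosine.

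**Theorem 10.** *Suppose that for standard Gaussian $z$ and $\varepsilon=1/10$ the guarantee of Theorem 1 can be achieved for all networks, regardless of $\kappa$, in time quasi-polynomial in $nkb$. Then continuous learning with errors can be solved in time quasi-polynomial in $n$.*

*Proof.* The function $r\mapsto2+\cos(4\pi n^{3/2}\ln r)$ is $O(n^{3/2})$-Lipschitz on $[1/e,e]$. Its Bernstein polynomial of a suitable degree $k=\Theta(n^3)$ approximates it to within $0.001$ and has coefficients of size at most $2^{O(k)}$. Delete the coefficients of absolute value below $e^{-2k}$ and substitute $r=e^{u\cdot z/n}$. This gives a network $f$ with $O(n^3)$ product units and $b=O(\log n)$. For $|u\cdot z|\le n$, it is within $0.002$ of $2+\cos(4\pi\sqrt n\,u\cdot z)$.

Run the learner on the labels $Y=2+\cos2\pi t$. In the second case, each label is within $0.003$ of $f(z)$, except with probability $e^{-\Omega(n^2)}$. So quasi-polynomially many examples are within total variation distance $o(1)$ of examples with relative error $1/100$. With probability at least $0.9-o(1)$, the hypothesis then predicts $Y$ to within $0.31$ on at least a fraction $0.89$ of fresh examples.

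In the first case $Y$ is independent of $z$. It falls into any given interval of length $0.62$ with probability less than $1/2$. A constant number of fresh examples tells the two cases apart. □

## 5 Conclusions

We have shown that the combinatorial explosion of higher-order terms can be avoided in running time as well as in sample size. For the input distributions considered here, quasi-polynomial time suffices to learn one hidden layer of product units with positive or slightly perturbed output weights, and to identify any sigma-pi unit with integer weights. The size of the exponents enters only through its logarithm.

The results have limits. They require real-valued labels and a known input distribution whose logarithm is strongly log-concave and smooth. The hypothesis in Theorem 1 is larger than the target network, and the power of the logarithm in the time bounds is too high for practical use. It remains open whether polynomial time is possible, and whether Theorem 3 extends to arbitrary integer exponents.
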